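\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{tikz}
\usepackage[utf8]{inputenc}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathcal R}
\newcommand{\Ent}{\mathsf H}
\newcommand{\eps}{\varepsilon}
\newcommand{\pmin}{p_{\min}}

\begin{document}

\title{Sharp entropy bounds for prefix DAGs of sparsely sampled tables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A table is formed by $m$ independent draws from a distribution on labeled binary words, and $H$ is the entropy of a label. We show that its trie can be folded into an acyclic deterministic automaton that is correct on every word of the table and has, in expectation, at most $(1+o(1))mH/\log_2 m$ nodes, stored in $(1+o(1))mH$ bits. For fixed label probabilities we assume only that the words have length at most $h=m^{o(1)}$ and that two draws give the same word with probability at most $1/(mh^{11})$. If the labels are independent of the words, no automaton is asymptotically smaller. Thus an $N$-state automaton stores $(1+o(1))N\log_2N$ random binary labels under every such distribution of words. Folding only within levels can lose a factor of order $h/\log h$, and the bound is false for worst-case tables.
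\end{abstract}

\section{Coupon Matching Problem with Arbitrary Coupon Probabilities}

Two collectors draw $M$ coupons each, all independently. The first receives $A_1,\dots,A_M$ with distribution $\alpha$, and the second receives $B_1,\dots,B_M$ with distribution $\beta$. Both distributions have finite support. We are also given a joint distribution $\nu$ with marginals $\alpha$ and $\beta$. We want to pair up the coupons so that the pairs become $M$ independent draws from $\nu$. The second collector may exchange some coupons, and we ask how many exchanges are needed.

On the supports of $\alpha$ and $\beta$ put
\[
\kappa(a,b)=\frac{\nu(a,b)}{\alpha(a)\beta(b)} .
\]
Throughout, $\log$ has base $2$. The mean of $\log\kappa$ under $\nu$ is the mutual information of a pair. Few exchanges are needed if $\kappa$ is rarely close to or above $M$. The proof adapts the soft-covering lemma \cite{wyner,cuff} and the likelihood encoder \cite{song} so that each codeword is used exactly once.

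\begin{lemma}\label{lem:match}
Let $t>0$ and $\xi=\nu(\kappa>t)$. From the coupons and independent randomness one can produce a permutation $\pi$ of $\{1,\dots,M\}$ and coupons $B'_1,\dots,B'_M$ such that
\begin{enumerate}
\item the pairs $(A_s,B'_s)$ are independent with distribution $\nu$;
\item $\pi$ is uniformly distributed and independent of the sequence of these pairs;
\item the expected number of \emph{exchanges}, meaning indices $i$ with $B'_{\pi(i)}\neq B_i$, is at most $M\bigl(\xi+\sqrt{t/M}\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We treat $i=1,\dots,M$ in turn. Let $S$ be the set of positions other than $\pi(1),\dots,\pi(i-1)$, let $r=|S|$, and put
\[
\beta_S(b)=\frac1r\sum_{s\in S}\nu(b\mid A_s).
\]
Given $A=(A_1,\dots,A_M)$ and the earlier steps, $B_i$ has distribution $\beta$. Use a maximal coupling with $B_i$ to obtain a coupon $b$ with distribution $\beta_S$. Choose $s\in S$ with probability proportional to $\nu(b\mid A_s)$, and set $\pi(i)=s$ and $B'_s=b$.

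Given $A$ and the earlier steps, the outcome $(s,b)$ has probability $\nu(b\mid A_s)/r$. So given $A$, the outcome $(\pi,B')$ has probability $\frac1{M!}\prod_s\nu(B'_s\mid A_s)$. This proves the first two claims. It also shows that $S$ is independent of $A$.

The conditional probability of an exchange in step $i$ is
\[
\sum_b\bigl(\beta(b)-\beta_S(b)\bigr)_+\le\sum_b\beta(b)(1-X_b)_+,
\qquad
X_b=\frac1r\sum_{s\in S}\kappa(A_s,b)\,\mathbf 1[\kappa(A_s,b)\le t].
\]
Here $X_b$ is an average of $r$ independent variables in $[0,t]$ with mean at most $1$. Its variance is therefore at most $t/r$, and
\[
\E(1-X_b)_+\le 1-\E X_b+\tfrac12\E|X_b-\E X_b|\le 1-\E X_b+\tfrac12\sqrt{t/r}.
\]
We have $\sum_b\beta(b)\E X_b=1-\xi$. Summing $\xi+\frac12\sqrt{t/r}$ over $r=1,\dots,M$ gives the third claim.
\end{proof}

Our coupons will consist of many independent parts. In that case $\xi$ can be bounded through the mutual information, whatever the number of parts.

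\begin{lemma}\label{lem:tail}
Let $\nu$ be a product of joint distributions $\nu_w$ whose ratios $\kappa_w$ are at most $Q$, where $Q\ge2$. Let $J$ be the sum of their mutual informations. For $0<\eps<1$, $\gamma=\eps/(1+\ln Q)$ and $t>0$,
\[
\nu(\kappa>t)\le\bigl(2^{e^{\eps}J}/t\bigr)^{\gamma}.
\]
\end{lemma}

\begin{proof}
For $0\le u\le Q$ we have
\[
u^{1+\gamma}-1-(1+\gamma)(u-1)\le\gamma e^{\eps}\,(u\ln u-u+1).
\]
Indeed, both sides and their first derivatives vanish at $u=1$. The second derivatives are $\gamma(1+\gamma)u^{\gamma}/u$ and $\gamma e^{\eps}/u$, and $(1+\gamma)Q^{\gamma}\le e^{\eps}$.

Substitute $u=\kappa_w$ and average over the product of the two marginals of $\nu_w$. If $J_w$ is the mutual information of $\nu_w$, this gives
\[
\E_{\nu_w}\kappa_w^{\gamma}\le1+\gamma e^{\eps}J_w\ln2\le2^{\gamma e^{\eps}J_w}.
\]
Multiply over $w$ and apply Markov's inequality to $\kappa^\gamma=\prod_w\kappa_w^\gamma$.
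\end{proof}

\section{Trie-folding across Levels}

Trie-folding stores a forwarding table by merging identical sub-tries. Its appeal is that a lookup still does nothing but follow one pointer per address bit. Tapolcai, R\'etv\'ari and K\H or\"osi \cite{tapolcai} bounded its memory size for a complete trie with independent next hops of entropy $H$. For two next hops their bound is asymptotically $(6-2\log H)H$ bits per leaf. The companion paper \cite{retvari} notes the difficulty of obtaining such bounds for tries of arbitrary shape, and treats those with a pointerless encoding instead. Data structures based on hashing also store labels in entropy-bounded space \cite{belazzougui}. Our question is whether pointer following alone can reach the entropy, with constant $1$, when the addresses have no prescribed shape.

In other terms, we ask for the size of the smallest deterministic automaton consistent with a sample. Ishigami and Tani \cite{ishigami} proved that binary automata with $N$ states have VC dimension $(1+o(1))N\log N$. This says that a suitably chosen set of that many words can be labeled at will. For the complete trie with uniform binary labels, the size of the folded trie is known from the theory of ordered decision diagrams \cite{gropl}. Pippenger \cite{pippenger} proved entropy bounds for partially specified functions in the more flexible model of circuits. We know of no sharp result for automata and general distributions of words.

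An \emph{address} is a binary word of length at most $h$. A \emph{prefix DAG} is an acyclic graph with a root, in which every node has a next hop label and has either no pointers or a $0$-pointer and a $1$-pointer. A lookup follows the bits of the address from the root and returns the label of the last node. If cycles are allowed we speak of an \emph{automaton}. It \emph{represents} a table if every address of the table gets its own next hop. Nothing is required for other addresses, so this is exact matching rather than longest prefix matching. Unlike in \cite{tapolcai}, a node may be visited at different depths by different addresses.

The table is generated as follows.
\begin{itemize}
\item $\mu(x,o)$ is a probability distribution on pairs of an address $x$ and a next hop $o$, and $\mu(x)=\sum_o\mu(x,o)$.
\item $m$ pairs are drawn independently from $\mu$. The table contains each address drawn, with the next hop of its first draw.
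\item $\delta\ge2$ is the number of next hops, $p_o=\sum_x\mu(x,o)>0$ are their probabilities, $\pmin$ is the least of these, and $H=\sum_op_o\log(1/p_o)$.
\end{itemize}
We let $m\to\infty$, and all other parameters may depend on $m$. With $K=h/\pmin$ we assume
\begin{align}
\log K\cdot\log(1/\pmin)&=o(\log m),\tag{A1}\label{A1}\\
\sum_x\mu(x)^2&\le\frac1{mK^{10}}.\tag{A2}\label{A2}
\end{align}
For fixed $p_o$, the first condition says $h=m^{o(1)}$. The second says that the sample is sparse, in the sense that few draws repeat an address. Otherwise $\mu$ is arbitrary. For example, it may be uniform on the entries of any table with at least $mK^{10}$ addresses, so the next hop may be any function of the address.

We shall prove that $(1+o(1))N_0$ nodes suffice, where
\[
N_0=\frac{mH}{\log m}.
\]
The sub-tries will enter a common sequence of layers at different places, so that each pointer serves all depths at once. Staggered entry is used to balance pipelined lookups \cite{baboescu}, and a related device appears in group theory \cite{baumslag}. Here the sub-tries also share their nodes, and Lemma~\ref{lem:match} chooses the pointers of each layer so that their next hops do not clash.

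There are fewer than $2^{h+1}$ addresses, so \eqref{A2} implies $h\ge\log m$. Also $\delta\le1/\pmin$ and $\pmin\le H\le\log\delta$. Together with \eqref{A1} these give
\begin{equation}\label{eq:basic}
K\to\infty,\quad K=m^{o(1)},\quad h+1\le K,\quad(h+1)\delta\le2K,\quad m/K\le N_0=o(m).
\end{equation}
Fix $0<\eps<1/4$ and put
\[
L=\lceil hK\rceil,\qquad M=\Bigl\lceil\frac{N_0}{(1-4\eps)L}\Bigr\rceil,\qquad\rho=\frac m{LM}.
\]
From now on $m$ is sufficiently large. Then
\begin{equation}\label{eq:rho}
M=m^{1-o(1)},\qquad1\le\rho\le K,\qquad\rho H\le(1-4\eps)\log m .
\end{equation}
We call $\lambda(x,o)=m\mu(x,o)$ and $\lambda(x)=m\mu(x)$ \emph{weights}. The DAG has three parts, the first two of which are shown in Figure~\ref{fig:dag}.
\begin{itemize}
\item The \emph{head} is the trie of all words $u$ such that the addresses starting with $u$ have total weight more than $K^3$. It contains the root. An address ending in the head has a node of its own, which is given its next hop. The other addresses are divided into \emph{groups} according to their shortest prefix outside the head. Each group has weight at most $K^3$.
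\item The \emph{body} consists of the nodes $(\ell,s)$ with \emph{layer} $1\le\ell\le L+h$ and \emph{position} $1\le s\le M$. For $\ell<L+h$, the $0$-pointer of $(\ell,s)$ leads to $(\ell+1,s)$ and the $1$-pointer to $(\ell+1,\pi_\ell(s))$. Here $\pi_\ell$ is a permutation to be chosen.
\item The \emph{patches} are paths added at the end, one for each address that still gets a wrong next hop.
\end{itemize}
The head has at most $m/K^3$ words of each length. Hence
\begin{equation}\label{eq:sizes}
|\text{head}|\le\frac{m}{K^2}\le\frac{N_0}K,\qquad
|\text{body}|=(L+h)M=\frac{1+o(1)}{1-4\eps}N_0,\qquad
|\text{body}|\le\frac{2m}\rho .
\end{equation}

\begin{figure}
\centering
\begin{tikzpicture}[x=7mm,y=6mm]
\draw (7,5.4)--(5.2,3.6)--(8.8,3.6)--cycle;
\node at (7,4.2) {head};
\foreach \i in {0,...,14}{\draw (\i-0.15,0) rectangle (\i+0.15,2);}
\draw[->] (5.6,3.6)--(1,2.1);
\draw[->] (7,3.6)--(4,2.1);
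\draw[->] (8.4,3.6)--(8,2.1);
\draw[thick] (1,1.6)--(2,1.6)--(3,0.4)--(4,1)--(5,1)--(6,1.6);
\draw[thick,dashed] (4,0.4)--(5,1)--(6,1)--(7,0.4)--(8,0.4)--(9,1);
\draw[thick,dotted] (8,1)--(9,1)--(10,1.6)--(11,1.6)--(12,0.4)--(13,0.4);
\node at (0,-0.6) {layer $1$};
\node at (7,-0.6) {body};
\node at (14,-0.6) {layer $L+h$};
\end{tikzpicture}
\caption{\label{fig:dag}Addresses of three groups enter the body at different layers and share its nodes.}
\end{figure}

Each group gets an independent, uniformly random \emph{start node} among the $LM$ nodes of the first $L$ layers. The \emph{track} of an address is the path obtained by reading the whole address from the start node of its group. The pointer that leaves the head at the prefix $u$ of a group leads to the node reached by reading $u$ from that start node. Thus the lookup of an address in a group ends where its track ends.

Two addresses can clash only when they are at the same node with the same unread suffix, so we classify suffixes by weight. For a word $w$ let
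\[
\Lambda_o(w)=\frac1{LM}\sum_{x\text{ ends in }w}\lambda(x,o),\qquad\Lambda(w)=\sum_o\Lambda_o(w).
\]
Call $w$ \emph{frequent} if $\Lambda(w)>K^{-3}$, and \emph{rare} otherwise. The empty word $\varnothing$ is frequent, and so is every suffix of a frequent word. Let $\F$ be the set of frequent words, and let $\R$ be the set of rare words of the form $0w$ or $1w$ with $w\in\F$.

Taking $0w$ and $1w$ as the children of $w$, we get a full binary tree with inner nodes $\F$ and leaves $\R$. There are at most $\rho K^3$ frequent words of each length. A rare word has exactly one suffix in $\R$, and a frequent word has none. Therefore
\begin{equation}\label{eq:R}
|\R|=|\F|+1\le2(h+1)\rho K^3\le2K^5,\qquad\sum_{z\in\R}\Lambda_o(z)\le\rho p_o .
\end{equation}

Next we describe what the addresses ending at one node should look like. Let $Y$ be a random next hop with probabilities $p_o$. Given $Y=o$, let the symbols $U_z$, $z\in\R$, be independent. The symbol $U_z$ equals $o$ with probability
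\[
a_{z,o}=\Lambda_o(z)\,e^{-\Lambda(z)}/p_o\le K^{-2},
\]
and otherwise it is a blank $*$. For $w\in\F\cup\R$, let $U_w$ be the vector of those $U_z$ for which $z$ ends in $w$, and let $\nu_w$ be its distribution. For $w\in\F$ we have $U_w=(U_{0w},U_{1w})$, so $\nu_w$ is a joint distribution in the sense of Section~I.

\begin{lemma}\label{lem:info}
For $w\in\F$ the ratio $\kappa_w$ of $\nu_w$ is at most $1/\pmin$, and
\[
J=\sum_{w\in\F}I(U_{0w};U_{1w})\le\rho H+1 .
\]
\end{lemma}

\begin{proof}
The vectors $U_{0w}$ and $U_{1w}$ are independent given $Y$, and $P(U_{0w}=a\mid Y=o)\le P(U_{0w}=a)/\pmin$. This gives the first claim.

Write $\Ent$ for entropy. Since $I(U_{0w};U_{1w})=\Ent(U_{0w})+\Ent(U_{1w})-\Ent(U_w)$, the sum telescopes over the tree:
\[
J=\sum_{z\in\R}\Ent(U_z)-\Ent(U_\varnothing)
\le\sum_{z\in\R}\Ent(U_z)-\Ent(U_\varnothing\mid Y)
=\sum_{z\in\R}I(U_z;Y).
\]
Fix $z$ and let $\bar a=\sum_op_oa_{z,o}\le\Lambda(z)\le1/2$. The information $I(U_z;Y)$ is the mean divergence of the conditional distribution of $Y$ given $U_z$ from $(p_o)$. The value $U_z=o$ contributes at most $\Lambda_o(z)\log(1/p_o)$. Given a blank, $Y=o$ has probability $p_o(1-a_{z,o})/(1-\bar a)$. Divergence is at most $\log e$ times the $\chi^2$-divergence, so the blank contributes at most
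\[
\frac{\log e}{1-\bar a}\sum_op_o(a_{z,o}-\bar a)^2\le3\sum_op_oa_{z,o}^2\le3K^{-2}\Lambda(z).
\]
By \eqref{eq:R} and \eqref{eq:rho}, the sum over $z$ is at most $\rho H+3\rho K^{-2}\le\rho H+1$.
\end{proof}

Let $\nu$ be the product of the $\nu_w$, $w\in\F$, and let $t=m^{1-2\eps}$. We have $e^\eps(1-4\eps)\le1-3\eps$, so Lemma~\ref{lem:info} and \eqref{eq:rho} give $e^\eps J\le(1-3\eps)\log m+2$. By Lemma~\ref{lem:tail},
\[
\xi=\nu(\kappa>t)\le4\,m^{-\eps^2/(1+\ln(1/\pmin))}.
\]
By \eqref{A1} this is eventually smaller than any fixed negative power of $K$. So is $\sqrt{t/M}=m^{-\eps+o(1)}$. In particular,
\begin{equation}\label{eq:exchange}
\xi+\sqrt{t/M}\le\tfrac14K^{-9}.
\end{equation}

We now choose the permutations. For the moment let the number of draws be Poisson with mean $m$. The pairs $(x,o)$ are then drawn independent Poisson numbers of times, with means $\lambda(x,o)$. Call an address \emph{ordinary} if it is rare and belongs to a group. An ordinary address with suffix $z\in\R$ \emph{arrives} at the node of its track where exactly $z$ is unread. We do not look at the draws of an address until it arrives.

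Each body node $v$ gets a \emph{record} $V_w(v)$ for every $w\in\F$. It is a vector of the same form as $U_w$, and it lists the next hops promised to addresses that are at $v$ with $w$ unread. Records are used only during the construction and are not stored. In layer $1$ they are drawn from the distributions $\nu_w$, independently of each other and of everything else. Then for $\ell=1,\dots,L+h-1$ we perform two steps, using fresh randomness in each.

\emph{Step 1.} For a node $v$ of layer $\ell$ and $z\in\R$, let $W_o(z,v)$ be the sum of $\lambda(x,o)$ over the ordinary addresses $x$ that end in $z$ and arrive at $v$. This sum is determined by the start nodes and $\pi_1,\dots,\pi_{\ell-1}$. Reveal the draws of these pairs.
\begin{itemize}
\item If $W_o(z,v)>\Lambda_o(z)$, keep each draw independently with probability $\Lambda_o(z)/W_o(z,v)$, and discard the rest.
\item Otherwise add a Poisson number of dummy draws with next hop $o$, with mean $\Lambda_o(z)-W_o(z,v)$.
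\end{itemize}
Do this for every $o$. If exactly one draw, real or dummy, now belongs to $(z,v)$, let $V_z(v)$ be its next hop. Otherwise let $V_z(v)=*$ and discard all draws of $(z,v)$.

\emph{Step 2.} Apply Lemma~\ref{lem:match} to $\nu$ and the coupons
\[
A_s=\bigl(V_{0w}(\ell,s)\bigr)_{w\in\F},\qquad B_s=\bigl(V_{1w}(\ell,s)\bigr)_{w\in\F}.
\]
Let $\pi_\ell$ be the resulting permutation. Let $V_w(\ell+1,s)$ be the pair formed by the components of $A_s$ and $B'_s$ with index $w$.

Although the permutations are fitted to the table, their distribution is exactly uniform.

\begin{lemma}\label{lem:uniform}
In every layer the coupons of Step 2 are independent and have the marginals of $\nu$ as their distributions. Every record $V_w(v)$ has distribution $\nu_w$. The start nodes and all the permutations are mutually independent and uniformly distributed.
\end{lemma}

\begin{proof}
Let $\Pi_\ell$ consist of the start nodes and $\pi_1,\dots,\pi_{\ell-1}$. We prove by induction that $\Pi_\ell$ is uniform, and that the records $V_w(\ell,s)$ with $w\in\F$ have distributions $\nu_w$, are mutually independent, and are jointly independent of $\Pi_\ell$. This holds for $\ell=1$.

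The layer at which an address arrives depends only on the start nodes, and earlier steps used only draws arriving at earlier layers. Condition on everything done before Step 1 of layer $\ell$. The numbers of draws revealed for the triples $(o,z,v)$ are then independent Poisson variables with means $W_o(z,v)$. After thinning or adding dummies, they are independent Poisson variables with means $\Lambda_o(z)$. These means do not depend on the conditioning.

Hence the symbols $V_z(v)$ are independent of each other and of the past. Moreover $V_z(v)=o$ with probability $\Lambda_o(z)e^{-\Lambda(z)}$, which is the distribution $\nu_z$. So the coupons are as Lemma~\ref{lem:match} requires, and they are independent of $\Pi_\ell$. The output of Step 2 is therefore independent of $\Pi_\ell$ as well. The first two claims of Lemma~\ref{lem:match} now give the statement for $\ell+1$.
\end{proof}

Since $V_\varnothing(v)$ has distribution $\nu_\varnothing$, all its non-blank symbols are equal. We label $v$ with their common value, or arbitrarily if all symbols are blank. This completes the body.

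\begin{lemma}\label{lem:lost}
The expected number of draws $(x,o)$ with $x$ ordinary for which the lookup of $x$ does not return $o$ is at most $7m/K^3$.
\end{lemma}

\begin{proof}
Consider a draw $(x,o)$ with suffix $z\in\R$ that is not discarded in Step 1. We say that it is \emph{carried} along its track from its arrival until it reads a bit $1$ at a node $(\ell,i)$ whose coupon $B_i$ is exchanged. While it is carried at a node $v$ with $w$ unread, coordinate $z$ of $V_w(v)$ equals $o$. This holds at arrival, and Step 2 preserves it. A draw carried to the end of its track therefore gets next hop $o$. It remains to count three kinds of losses.

\emph{Exchanges.} Suppose two draws are carried at the same node with the same $w$ and $z$. They have read the same bits since arrival, and each bit acts as a bijection between consecutive layers. So they arrived at the same node, which Step 1 rules out. Thus a node carries at most $(h+1)|\R|\le2K^6$ draws. The body has at most $2m$ nodes. By Lemma~\ref{lem:match} and \eqref{eq:exchange}, the expected loss is at most
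\[
2m\cdot\tfrac14K^{-9}\cdot2K^6=m/K^3 .
\]

\emph{Multiple arrivals.} After thinning or adding dummies, the number of draws of $(z,v)$ is Poisson with mean $\Lambda(z)$. The expected number discarded for not being alone is at most $\Lambda(z)(1-e^{-\Lambda(z)})\le K^{-3}\Lambda(z)$. By \eqref{eq:sizes} and \eqref{eq:R}, the sum over $z$ and $v$ is at most $2m/K^3$.

\emph{Thinning.} The expected loss is $\sum_{o,z,v}\E\bigl(W_o(z,v)-\Lambda_o(z)\bigr)_+$. The variables $W_o(z,v)$ are functions of the start nodes and the permutations only, and Lemma~\ref{lem:uniform} gives the joint distribution of these.

Condition on the permutations. Reading backwards from $v$ shows that at most one start node makes a given address arrive at $v$. Whether there is one depends only on the layer of $v$. So the conditional mean of $W_o(z,v)$ does not depend on the permutations, and it is at most $\Lambda_o(z)$. The contributions of different groups are conditionally independent. Hence $\operatorname{Var}W_o(z,v)$ is at most the sum of the second moments of these contributions.

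Let $uz$ and $u'z$ be different addresses of one group. If $|u|\ne|u'|$, they arrive in different layers. Otherwise consider the last bit in which $u$ and $u'$ differ. There one track keeps its position, while the other applies a uniform permutation that is independent of both current positions. The tracks meet with probability $1/M$, and from then on they read the same bits. So the two addresses arrive at the same node with probability at most $1/M$. Summing over $o$, $z$ and $v$, and using \eqref{A2} and the bound on the weight of a group, we get
\[
\sum_{o,z,v}\operatorname{Var}W_o(z,v)\le\sum_x\lambda(x)^2+\frac{K^3m}M\le\frac{2m}{K^{10}} .
\]
By \eqref{eq:basic}, \eqref{eq:sizes} and \eqref{eq:R} there are at most $8K^4m$ triples $(o,z,v)$. By the Cauchy--Schwarz inequality the expected loss is at most
\[
\sum_{o,z,v}\sqrt{\operatorname{Var}W_o(z,v)}\le\sqrt{8K^4m\cdot2mK^{-10}}=4m/K^3 .
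\]
The three losses add up to $7m/K^3$.
\end{proof}

The addresses that are neither ordinary nor in the head are frequent, and each has weight at most $K^3$. Their total weight is at most $|\F|K^3\le2K^8$. To return to exactly $m$ draws, take an infinite sequence of draws and run the construction on the first $m'$, where $m'$ is an independent Poisson variable with mean $m$. The expected number of the first $m$ draws left out is at most $\sqrt m$. So the expected number of addresses of the table with a wrong next hop is at most
\[
7m/K^3+2K^8+\sqrt m\le8m/K^3 .
\]

To patch such an address, copy the at most $h+1$ nodes of its lookup path, together with their labels and pointers. Redirect the pointers along this path to the copies, correct the label of the last copy, and make the first copy the root. No other lookup changes its result, and the graph stays acyclic. By \eqref{eq:basic}, the expected number of patch nodes is at most $8m/K^2\le8N_0/K$. By Markov's inequality there are at most $N_0/\sqrt K$ of them with probability $1-o(1)$.

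It remains to count bits. The $0$-pointers of the body need no storage, and a $1$-pointer only names a position in the next layer. A body node thus takes $\lceil\log M\rceil+\lceil\log\delta\rceil\le(1+o(1))\log m$ bits. A head or patch node takes $O(\log m)$ bits. Combining this with \eqref{eq:sizes} and letting $\eps$ tend to $0$ slowly, we obtain the main result.

\begin{theorem}\label{thm:upper}
Let $\mu$ be any distribution satisfying \eqref{A1} and \eqref{A2}. The table of $m$ draws is represented by a prefix DAG whose expected number of \textbf{nodes} is at most
\[
(1+o(1))\,\frac{mH}{\log m},
\]
and whose expected number of \textbf{bits} is at most
\[
(1+o(1))\,mH .
\]
A lookup reads at most one pointer per address bit, and one label. Both size bounds also hold with probability $1-o(1)$.
\end{theorem}

The construction uses $\mu$ as well as the table. We make no claim about the time needed to build or update the DAG.

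\section{Lower Bounds on the Memory Size}

We first show that the constant $1$ is optimal for every address distribution allowed in Theorem~\ref{thm:upper}. The argument is the standard count of automata; see \cite{ishigami,domaratzki}. By adding loops we may assume that every node of an automaton has both pointers.

\begin{theorem}\label{thm:lower}
Assume \eqref{A1} and \eqref{A2}, and let the next hop be independent of the address. With probability $1-o(1)$, the smallest automaton and the smallest prefix DAG representing the table both have
\[
(1+o(1))\,\frac{mH}{\log m}
\]
nodes.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. Fix $0<\eps<1$ and let $N=\lfloor(1-\eps)N_0\rfloor$. An automaton with $n$ nodes, all reachable, has $(n-1)!$ distinct numberings in which the root comes first. Up to isomorphism there are thus at most $n^{2n}\delta^n/(n-1)!\le n(e\delta n)^n$ of them. Automata with at most $N$ nodes therefore compute at most
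\[
N^2(e\delta N)^N\le2^{(1-\eps+o(1))mH}
\]
functions.

By \eqref{A2}, the expected number of draws that repeat an address is at most $m/K^{10}$. So with probability $1-o(1)$ the table has at least $(1-\eps/4)m$ addresses. Condition on such a sequence of addresses. The next hops in the table are independent with probabilities $p_o$.

For one next hop, $\log(1/p_o)$ has mean $H$ and variance at most $H\log(1/\pmin)$. By Chebyshev's inequality and \eqref{eq:basic}, with probability $1-o(1)$ the labeling of the table is one whose probability is at most $2^{-(1-\eps/2)mH}$. The labelings of this kind that are represented with at most $N$ nodes have total probability at most $2^{-(\eps/2-o(1))mH}=o(1)$.
\end{proof}

For uniform binary labels we can solve this for $m$. It follows that the capacity given by the VC dimension \cite{ishigami} does not depend on a special choice of words.

\begin{corollary}
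Draw $m$ words independently from any distribution on binary words of length at most $h=m^{o(1)}$ with $\sum_x\mu(x)^2\le1/(m(2h)^{10})$, and give them independent uniform binary labels. Fix $\eps>0$. The probability that some automaton with at most $N$ states represents the resulting table tends to $1$ if $m\le(1-\eps)N\log N$, and to $0$ if $m\ge(1+\eps)N\log N$.
\end{corollary}

Next we show that nodes must be shared across levels. Call a prefix DAG \emph{leveled} if all paths from the root to any given node have the same length. The DAGs analyzed in \cite{tapolcai} are leveled, however the leaves outside the table are filled in.

\begin{theorem}
Let $4\log m\le h\le m^{o(1)}$. There is a distribution on addresses of length $h$, with independent uniform binary next hops, that satisfies \eqref{A1} and \eqref{A2} and has the following property. With probability $1-o(1)$, every leveled prefix DAG representing the table has $\Omega(N_0\,h/\log h)$ nodes.
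\end{theorem}

\begin{proof}
Here $K=2h$. Put
\[
n=\lceil\log(mK^{10})\rceil,\qquad j=\lceil12\log K\rceil,\qquad g=\lfloor(h-n)/j\rfloor=\Omega(h/\log h).
\]
To form an address, take $n$ uniform bits, insert $g$ zeros before each of the last $j$, and pad with zeros to length $h$. Both conditions hold.

Suppose a leveled DAG with $N$ nodes represents the table. Consider only the nodes visited by addresses of the table. While zeros are read, the number of such nodes cannot grow from one level to the next. So the last $j$ random bits are read at no more than $N/g$ nodes in total. The other random bits are read at fewer than $2^{n-j}\le2m/K^2=o(N_0)$ nodes.

Bypass the inserted zeros, replace the padding by two final nodes, and set unused pointers arbitrarily. This gives an automaton with $N/g+o(N_0)$ nodes or fewer for the table of the underlying $n$-bit words. Theorem~\ref{thm:lower} applies to that table and gives $N/g\ge(1-o(1))N_0$.
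\end{proof}

We have not optimized the exponent $10$ in \eqref{A2}, but some power of $K$ is needed there.

\begin{theorem}
Fix $0<c<1/2$ and replace $K^{10}$ by $K^c$ in \eqref{A2}. For infinitely many $m$ there are distributions satisfying \eqref{A1} and this weaker condition, with independent uniform binary next hops, for which every automaton representing the table has at least $m/2$ nodes with probability $1-o(1)$.
\end{theorem}

\begin{proof}
Choose an integer $r$ with $r(1-2c)>1$, and let $k=n^r$ with $n\to\infty$. Let the address be uniform among the words $u0^i$ with $u\in\{0,1\}^n$ and $0\le i<2k$. Put $h=n+2k$, $K=2h$, $m=\lfloor2^{n+1}kK^{-c}\rfloor$ and $q=m/(2^{n+1}k)$. Both conditions hold, and $q^2k/n\to\infty$.

Take the first $m'$ draws, where $m'$ is an independent Poisson variable with mean $m/2$. With probability $1-o(1)$ we have $m'\le m$, and then their table is part of the whole table. It contains each possible address independently with probability $1-e^{-q/2}\ge q/4$, and its next hops are independent and uniform.

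Let $y\neq y'$ be words $u0^i$ with $i<k$. Each word lies in at most two of the pairs $\{y0^j,y'0^j\}$, $0\le j<k$, so at least $k/3$ of these pairs are disjoint. Except with probability $\exp(-q^2k/96)$, one of them is present with two different next hops. Then $y$ and $y'$ must lead to different nodes. A union bound over $y$ and $y'$ shows that with probability $1-o(1)$ at least $2^nk\ge m/2$ nodes are needed.
\end{proof}

Finally, the entropy bound fails for worst-case tables, even when all addresses are short and have the same length.

\begin{theorem}
For infinitely many $m$ there is a table with two next hops and $m$ addresses of a common length $(1+o(1))\log m$, such that every automaton representing it has $\Omega\bigl(m/\sqrt{\log m\,\log\log m}\bigr)$ nodes.
\end{theorem}

\begin{proof}
Let $k=2^r$ and $n=rk$, and put $y_d=0^{k+d}10^{k-d}$ for $0\le d<k$. Let $\langle j\rangle$ encode $j\in\{1,\dots,r+n\}$ in $\lceil\log(r+n)\rceil$ bits. For each $u\in\{0,1\}^n$ the table has two kinds of entries.
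\begin{itemize}
\item For every $d$ and $1\le j\le r$, the next hop of $u\,y_d\langle j\rangle$ is bit $j$ of $d$.
\item For $1\le j\le n$, the next hop of $u\,y_0\langle r+j\rangle$ is bit $j$ of $u$.
\end{itemize}
Thus $m=2n2^n$, and the addresses have length $(1+o(1))n$.

Suppose an automaton with $N$ nodes represents the table. Let $S_i$, for $0\le i<k$, be the set of nodes reached by the words $u0^i$. Let $T_d$ be the set reached by the words $uy_d$. By the first kind of entries, the sets $T_d$ are disjoint. By the second kind, the words $uy_0$ lead to distinct nodes. So $|S_i|=2^n$, and reading $0^{k-i}10^{k-d}$ is injective on $S_i$.

For $i+d<k$ the same word maps $S_{i+d}$ onto $T_d$. Hence $|T_d|\ge|S_i\cap S_{i+d}|$. By the Cauchy--Schwarz inequality,
\[
\frac{(k2^n)^2}N\le\sum_{i,i'}|S_i\cap S_{i'}|\le2k\sum_d|T_d|\le2kN .
\]
Therefore $N\ge2^n\sqrt{k/2}=m/\sqrt{8nr}$, where $n\le\log m$ and $r\le\log\log m$.
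\end{proof}

Under \eqref{A1} and \eqref{A2}, by contrast, Theorem~\ref{thm:upper} gives asymptotically at most $H$ bits for each address, whatever the shape of the trie from which the addresses are drawn.

\end{document}
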